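# Independent Thompson Sampling in Zero-Sum Games: Logarithmic Regret at Saddle Points, and Permanent Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two players who run Thompson Sampling with a Gaussian prior (TSG) against each other in an unknown zero-sum game. Each keeps one posterior per own action and never observes the opponent's action. Viewing each action as a cluster of matrix cells with pooled rewards, we prove that the players learn every game with a strict saddle point. The regret is logarithmic, and we find its exact leading constant. Among games with a unique equilibrium and noisy payoffs, these are the only games with logarithmic regret. As a corollary, the Sparring conjecture for dueling bandits holds for TSG on every finite instance with a Condorcet winner. We also show that TSG does not learn zero-sum games in general. On an open class of games that includes noisy matching pennies, the regret is linear and, with positive probability, the play cycles forever.

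## 1 Introduction

Thompson Sampling is designed for rewards with fixed distributions, yet it is often deployed against another learner. The reward of an action then depends on what the other side has learned. We ask whether two such learners find the equilibrium of a zero-sum game, and how fast. Two applications motivate the question.

**Example 1: Beam selection against a jammer**

A transmitter picks a beam and a jammer picks a direction. Each side learns only whether the packet arrived. Neither can estimate the payoff matrix, so each treats its own options as the arms of an ordinary bandit.

**Example 2: Dueling bandits**

A search engine compares two rankers at a time. The Sparring method [1] lets one bandit algorithm choose each ranker and rewards the winner. Its authors conjectured that the regret is asymptotically that of the two algorithms combined, up to a small overhead. They also asked whether the two could become mutually stuck.

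Our starting point is the clustered sampler of Zhao, Liu, Shi and Li [2]. It keeps one Gaussian posterior for a whole cluster, while a second learner decides which arm of the cluster is pulled. Whatever that learner does, the pooled mean stays between the cluster's smallest and largest means, up to noise. Under *strong dominance*, the range of the best cluster lies above all the others.

A row of a game is such a cluster, with the opponent as the second learner. Strong dominance fails, but half of it survives at a saddle point: every cell of a player's saddle action pays that player at least its equilibrium payoff. We replace the missing half by the fact that one player's gain is the other's loss.

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 treat games with and without a saddle point. Section 6 returns to the examples, and Section 7 discusses limitations. Full proofs are in the appendices.

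### 1.1 Related Work

#### 1.1.1 Bandits with pooled rewards

Agrawal and Goyal [3] analyzed TSG for stationary arms. Strong dominance was studied in [4]. It was applied to cluster-level Thompson Sampling in [5] with Beta priors and in [2] with Gaussian priors. We borrow their view of the pooled posterior, but use none of their theorems.

#### 1.1.2 Thompson Sampling in games

The closest work is by Xiong, Chen and Gao [6]. They prove that independent Thompson samplers converge to a pure equilibrium under an additional condition on the payoff matrices.

Abe, Ariu and Wang [7] study zero-sum games with a unique equilibrium. They obtain a cumulative duality gap of $O(\sqrt T)$, and $O(\log T)$ when the equilibrium is pure. Their algorithm is centralized: it samples one whole matrix and solves it for both players. Matrix-level Thompson Sampling can have linear regret against an informed opponent [8].

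Among other learning rules, two Tsallis-INF learners achieve logarithmic regret at a strict saddle point, using importance weighting [9]. Independent UCB learners can enter non-equilibrium cycles [10]. Theorem 1 below is in the spirit of the maximin result for payoff-assessment learning [11]. The lengthening cycles of Theorem 4 resemble those found by Shapley for fictitious play in a non-zero-sum game [12].

#### 1.1.3 Sparring

Logarithmic regret for Sparring is known with Tsallis-INF [13, 14]. Zimmert and Seldin [13] regard Thompson Sampling as unsuitable for Sparring, based on experiments with shifting means. Self-Sparring [15] is a different algorithm, in which both sides share one posterior.

### 1.2 Main Contributions

1. At every strict saddle point, independent TSG converges almost surely and has logarithmic expected regret, with an exact constant (Theorem 2). This needs neither the additional payoff condition of [6] nor the coordination of [7].
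2. The Sparring conjecture holds for TSG, with no first-order overhead and no transitivity assumption (Corollary 1).
3. With a unique mixed equilibrium, the regret is $\Omega(\sqrt T)$ (Theorem 3). On an open class of games it is linear, and even the average payoff can fail to converge (Theorem 4).

## 2 System Model

### 2.1 The game

Let $A\in[0,1]^{K_+\times K_-}$ and $K=K_++K_-$. In round $t$, the row player $(+)$ picks $I_t$ and the column player $(-)$ picks $J_t$. An outcome $X_t\sim\mathrm{Bernoulli}(A_{I_tJ_t})$ is drawn. The players receive $X_t$ and $1-X_t$, respectively, and each observes only its own action and reward.

Write $\bar X_t$ for the average of $X_1,\dots,X_t$. The pure security levels are
$$\underline v=\max_i\min_jA_{ij},\qquad \overline v=\min_j\max_iA_{ij}.$$

### 2.2 Regret

Let $x_t,y_t$ be the conditional distributions of $I_t,J_t$ given the past. As in [7], we measure the expected cumulative duality gap:
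$$R(T)=E\sum_{t=1}^T\Big[\max_i(Ay_t)_i-\min_j(x_t^\top A)_j\Big].$$

### 2.3 Scores

Suppose action $\alpha$ has been played $N_\alpha$ times, with total reward $S_\alpha$. Put $n_\alpha=N_\alpha+1$. An argument $(t)$ denotes the value just before round $t$.

For the analysis, fix a level $w\in[0,1]$ and put $w_+=w$, $w_-=1-w$. The *score* of player $\ell$ in a round is its reward minus $w_\ell$. For an action $\alpha$ of player $\ell$, define
$$W_\alpha=S_\alpha-w_\ell n_\alpha,\qquad m_\alpha=W_\alpha/n_\alpha\in[-1,1].$$
A player's *total* is the sum of $W_\alpha$ over its actions. The two scores cancel in each round, so
$$-K\le \text{sum of the two totals}\le 0. \tag{1}$$

## 3 Independent Thompson Sampling with Gaussian Prior

Both players run TSG in the form of [3], with independent randomness.

**Algorithm 1** TSG for one player

1. Set $N_\alpha=S_\alpha=0$ for each own action.
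2. In each round, draw independent samples from $N(S_\alpha/n_\alpha,\,1/n_\alpha)$.
3. Play the action with the largest sample, and update its $N_\alpha$ and $S_\alpha$.

Subtracting $w_\ell$ does not affect the choice, so we work with samples $\theta_\alpha\sim N(m_\alpha,1/n_\alpha)$.

The first lemma shows that a player who mostly chooses actions with high pooled means must actually have earned a high score.

**Lemma 1** Fix a player, rounds $t\le t'$, $h\in[-1,1]$ and $z\ge0$. Suppose that in all but $B$ rounds of $[t,t')$, the chosen action has $m_\alpha\ge h-z/\sqrt{n_\alpha}$. Then, summing over this player's actions,
$$\sum_\alpha W_\alpha(t')\ge ht'-\sum_\alpha\big(hn_\alpha(t)-W_\alpha(t)\big)_+-2B-K(z\sqrt{t'}+3).$$

**Proof outline for Lemma 1**: We examine each action at its last non-exceptional play (Appendix B).

**Theorem 1** In every game, almost surely,
$$\underline v\le\liminf_t\bar X_t\le\limsup_t\bar X_t\le\overline v.$$

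**Proof outline for Theorem 1**: The pooled mean reward of a maximin row is asymptotically at least $\underline v$. Lemma 1 transfers this bound to the realized payoff (Appendix B).

## 4 Games with a Saddle Point

**Assumption 1** (Strict saddle point) $A_{i1}<A_{11}<A_{1j}$ for all $i\ne1$ and $j\neq1$.

Under this assumption we take $w=A_{11}$. Action 1 of each player is its *anchor*, and the other actions are *rivals*. The gap $\Delta_\alpha$ is $A_{11}-A_{i1}$ for rival row $i$, and $A_{1j}-A_{11}$ for rival column $j$. Let $a$ be the smallest gap.

A round is *mixed* if exactly one player uses its anchor. Let $M(t)$ count the mixed rounds before $t$. Let $\nu(t)$ be one plus the number of earlier plays of cell $(1,1)$. Let $u_\ell(t)$ be the conditional probability that player $\ell$ chooses a rival.

**Lemma 2** Under Assumption 1, for each $\varepsilon\in(0,1/100]$, with probability $1-O(T^{-1.1})$,
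$$\nu(T/2)\ge T^{1-\varepsilon},\qquad M(T)\le T^{1/2+\varepsilon}.$$

**Proof outline for Lemma 2**: Noise in cell $(1,1)$ moves the two anchors' estimates in opposite directions. If the anchors were neglected for long, Lemma 1 would force the two totals to have a positive sum (Appendix C).

**Lemma 3** Under Assumption 1, for each $\delta>0$, the expected number of rounds with $\max(u_+,u_-)>\delta$ is finite.

**Proof outline for Lemma 3**: A departure from the saddle point near time $T$ may cost order $T$, so we need a failure probability below $1/T$. There are three parts (Appendix D):

1. A well-sampled rival cannot start a departure.
2. One lucky rival alone is harmless.
3. Two rivals are lucky at the same time with probability $O(T^{-1-3a})$.

**Theorem 2** Under Assumption 1, $x_t$ and $y_t$ converge almost surely to the anchors. Moreover, for every rival $\alpha$,
$$\lim_{T\to\infty}\frac{E[N_\alpha(T)]}{\log T}=\frac2{\Delta_\alpha^2},\qquad\text{and}\qquad \lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{\text{rivals }\alpha}\frac2{\Delta_\alpha}.$$

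**Remark** The constant depends only on the saddle row and column. The other entries are arbitrary, so an anchor need not dominate any action. The case $K_-=1$ is ordinary TSG against a fixed opponent. Hence facing a learning opponent costs nothing at first order.

**Proof outline for Theorem 2**: By Lemma 3, rivals meet each other only $o(\log T)$ times in expectation. Their pooled means therefore behave like those of stationary arms (Appendix E).

**Corollary 1** (Sparring) Let $P$ be a finite preference matrix with $P_{ij}+P_{ji}=1$ and $\Delta_i=P_{1i}-\frac12>0$ for $i\neq1$. Put $\Delta_1=0$. Sparring with two TSG learners satisfies
$$E\sum_{t\le T}\frac{\Delta_{I_t}+\Delta_{J_t}}2=(1+o(1))\sum_{i\ne1}\frac{2\log T}{\Delta_i}.$$

This is Theorem 2 with $A=P$. The right side is also the regret of a single TSG learner that always duels against arm 1.

## 5 Games without a Saddle Point

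**Theorem 3** Suppose all entries of $A$ lie in $(0,1)$, and the equilibrium is unique and not pure. Then $R(T)=\Omega(\sqrt T)$.

**Proof outline for Theorem 3**: Near a mixed equilibrium, a single outcome changes the next strategy by order $T^{-1/2}$ (Appendix F).

By strict complementarity [16], some equilibrium gives positive weight to every best reply. A unique pure equilibrium is therefore strict. Thus, for games with entries in $(0,1)$ and a unique equilibrium, **$R(T)=O(\log T)$ if and only if the equilibrium is pure.**

The loss can be much larger than $\sqrt T$.

**Assumption 2** (Cyclic core at level $w$) All entries lie in $(0,1)$, and
$$A_{11},A_{22}>w>A_{12},A_{21},\qquad A_{ij}<w\ \ (i\ge3,\ j\le2),\qquad A_{ij}>w\ \ (i\le2,\ j\ge3).$$

This defines an open set of games in every size from $2\times2$ upward. After relabeling, every $2\times2$ game with entries in $(0,1)$ and no saddle point satisfies it, for every $w\in(\underline v,\overline v)$.

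**Theorem 4** Under Assumption 2, $R(T)=\Omega(T)$. For each sufficiently small $d>0$, the following hold together with positive probability:

1. $|\bar X_t-w|\le6d$ for all large $t$.
2. Each of $\bar X_t\le w-2d$ and $\bar X_t\ge w+2d$ occurs infinitely often.
3. Neither player's empirical action frequencies converge.

In particular, the interval in Theorem 1 cannot be narrowed for any such $2\times2$ game.

**Proof outline for Theorem 4**: The player who is ahead keeps its action, so the other faces a stationary bandit. It abandons its losing action only when that action's pooled mean falls to the mean of its alternative. This switching level is preserved from cycle to cycle, up to summable errors (Appendix G).

## 6 Worked Examples

The figures below follow from the theorems. We report no simulations.

### 6.1 Beam selection

Let the packet success probabilities be
$$A=\begin{pmatrix}0.5&0.6&0.6\\0.4&0.9&0.1\\0.4&0.1&0.9\end{pmatrix}.$$
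No pure action dominates another, but $(1,1)$ is a strict saddle point. Theorem 2 gives $R(T)\sim80\log T$.

Deleting the first row and column leaves noisy matching pennies, whose value is still $0.5$. The regret is now linear. With positive probability, the transmitter's success rate eventually stays in $[0.19,0.21]$ forever.

### 6.2 Dueling bandits

Suppose one ranker beats each of three others with probability $0.6$. Sparring has regret $(60+o(1))\log T$, even if the other three beat each other cyclically.

## 7 Discussions

Pooling rewards over an unseen opponent is asymptotically free at a strict saddle point. In noisy matching pennies it produces linear regret, whereas the matrix-level sampler of [7] has square-root regret at a unique mixed equilibrium.

Three limitations remain. First, Lemma 2 uses the fact that the sampler's variance parameter exceeds the payoff variance, so our proof does not cover Beta priors. Second, the $o(\log T)$ term in Theorem 2 is not explicit. Third, we do not prove linear regret for every game without a saddle point. For noisy rock-paper-scissors, our lower bound is only that of Theorem 3.

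## Appendix A: Definitions

Write $L=\log T$, with $T$ sufficiently large. Constants $c,C>0$ may depend on the game and on fixed parameters, but not on $T$. We generate the outcomes of each cell from its own i.i.d. sequence.

**Fact 1** The standard normal tail $\bar\Phi$ satisfies $ce^{-z^2/2}/(1+z)\le\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. Also $|(\log\bar\Phi)'(z)|\le1+|z|$ for all $z$.

**Fact 2** (Azuma–Hoeffding) Suppose that each increment of a process has conditional mean at most $-\mu\le0$ and lies in an interval of length one. The probability that the process rises $b$ above its starting value within $k$ steps is at most $e^{-2b^2/k}$. The probability that it ever does so is at most $e^{-8\mu b}$.

**Definition 1** (Event $\mathcal R$) The following hold in rounds $1,\dots,T$.

- **(R1)** Every sample satisfies $|\theta_\alpha-m_\alpha|\le C\sqrt{L/n_\alpha}$.
- **(R2)** If a cell is played $k$ times in an interval of rounds, its outcomes there sum to within $C\sqrt{kL}$ of $kA_{ij}$.
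- **(R3)** For each of the finitely many sequences of events counted below, on every interval, the number of occurrences and the sum of conditional probabilities are each at most twice the other plus $CL$.

Facts 1 and 2, the multiplicative Chernoff bound for adapted indicators, and a union bound give $P(\mathcal R)\ge1-O(T^{-2})$.

**Definition 2** (Anchor statistics) Under Assumption 1, write $n_\ell,W_\ell,m_\ell,\theta_\ell$ for the anchor of player $\ell$. Let $M_\ell$ count the mixed rounds in which this anchor was played, so that $n_\ell=\nu+M_\ell$. Let $V_\nu$ be the sum of the first $\nu-1$ row scores in cell $(1,1)$.

An anchor has expected score $0$ against the other anchor, and at least $a$ against a rival. Hence (R2) gives
$$W_\pm\ge\pm V_\nu+aM_\pm/2-CL,\qquad |V_\nu|\le C_0\sqrt{\nu L},\qquad m_\ell\ge-C\sqrt{L/n_\ell}. \tag{2}$$
The conditional probability of a mixed round is
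$$u_+(1-u_-)+u_-(1-u_+)\ge\min(u_\ell,1-u_\ell)\quad\text{for either }\ell. \tag{3}$$

## Appendix B: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** The quantity $W_\alpha-hn_\alpha$ changes by at most $2$ per play. After the last non-exceptional play of $\alpha$, it is at least $-z\sqrt{t'}-2$. If there is no such play, start from its value at $t$. Each later play is exceptional and costs at most $2$. Sum over actions and use $\sum_\alpha n_\alpha(t')=t'-1+K_\ell$. ∎

**Theorem 1.** Take $w=\underline v$ and let row 1 be maximin. An action is chosen with conditional probability at least $2^{-K}\bar\Phi(3\sqrt{n_\alpha})$. By the conditional Borel–Cantelli lemma, every action is played infinitely often.

Row 1 has nonnegative expected score against every column. The martingale strong law gives $\liminf m_1\ge0$. So, for each $\eta>0$, the conditional probability of choosing a row with $m_\alpha<-\eta$ tends to zero. Such rounds have density zero almost surely.

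Lemma 1 with $h=-\eta$ and $z=0$ gives $\liminf\bar X_t\ge\underline v-\eta$. The column player is symmetric. ∎

## Appendix C: Proof of Lemma 2

We work on $\mathcal R$ and on two further events defined below.

For $\beta>0$, put $U_\ell=m_\ell+\sqrt{\beta L/n_\ell}$. Call a round *timid* for $\ell$ if it plays a rival whose sample is at most $U_\ell$.

Let $g$ be the conditional probability that all its rival samples are at most $U_\ell$. A timid round has probability at most $\min(g,u_\ell)$, while $1-u_\ell\ge g\,\bar\Phi(\sqrt{\beta L})$. This comparison, which follows [3], gives
$$P(\text{timid}\mid\text{past})\le\min(u_\ell,1-u_\ell)/\bar\Phi(\sqrt{\beta L}). \tag{4}$$

**Step 1: Both anchors have $n_\ell\ge L^3$ at time $T_0=\lceil\sqrt T\rceil$.**

By Fact 2, outside an event of probability $2L^5T^{-9/8}$, we have $W_\ell\ge-\frac34\sqrt{n_\ell L}-1$ whenever $n_\ell\le L^5$.

Take $\sqrt\beta=0.8$. While $n_\ell\le L^5$, we then have $U_\ell\ge0.04\sqrt{L/n_\ell}$. By (4) and (R3), at most $CT^{0.33}L^5$ of these rounds are timid.

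Suppose one player has $n_\ell(T_0)<L^3$, and put $h=0.04/L$. By (R1) and (2), its non-timid rounds satisfy the hypothesis of Lemma 1 with $z=C\sqrt L$. Its total is therefore at least $hT_0-o(T_0/L)$.

Apply Lemma 1 to the other player at level $-h/2$. Once its anchor count exceeds $L^5$, every chosen sample is at least $-C/L^2$, so no further exceptions occur. Its total is at least $-hT_0/2-o(T_0/L)$. The sum is positive, contradicting (1).

**Step 2: The noise in cell $(1,1)$.**

Fix $\delta>0$. We claim that, with probability $1-O(T^{-2})$, the range $1\le\nu\le T$ splits into $O(1)$ intervals, each with a number $\xi$ such that
$$|V_\nu-\xi\nu|\le\sqrt{\delta L\nu}\quad\text{throughout the interval}. \tag{5}$$

Set $\nu_0=1$. Let $\nu_{k+1}$ be the first $\nu>\nu_k$ with $|V_\nu-V_{\nu_k}|>\frac12\sqrt{\delta L\nu}$. Apply Fact 2 to each dyadic range of $\nu-\nu_k$. Given the walk up to $\nu_k$, the probability that $\nu_{k+1}\le T$ is at most $CLT^{-\delta/4}$. Thus there are $O(1/\delta)$ such times, except with probability $T^{-2}$.

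Within $[\nu_k,\nu_{k+1})$, take $\xi=0$ on the part where $\nu\ge4C_0^2\nu_k/\delta$. Cut the rest into $O(1)$ intervals of the form $[\nu',(1+\sqrt\delta/(2C_0))\nu']$, and take $\xi=V_{\nu_k}/\nu'$. In both cases, (2) gives $|V_{\nu_k}-\xi\nu|\le\frac12\sqrt{\delta L\nu}$. This proves (5).

**Step 3: Bounding all scores.**

Put
$$n_*=\min(n_+,n_-),\qquad\psi(s)=s/\sqrt{n_*(s)},\qquad\Psi(t)=\max\{\sqrt T,\max_{s\le t}\psi(s)\}.$$
A chosen sample is at least the anchor's sample, hence at least $-C\sqrt{L/n_*}$. Considering the last play of each action, (R1) gives $W_\alpha(t)\ge-C\sqrt L\,\Psi(t)$. By (1),
$$|W_\alpha(t)|\le C\sqrt L\,\Psi(t)\quad\text{for every action}. \tag{6}$$

**Step 4: $\Psi(T)\le T^{1/2+\varepsilon}$.**

Suppose not, and take $\delta=\varepsilon/16$. For each level $\Psi_k=T^{1/2+\varepsilon/2}L^k\le T^{1/2+\varepsilon}$, $k\ge0$, consider the first time that $\psi\ge\Psi_k$. The number of levels tends to infinity. So there are two consecutive such times $t<t'$, at levels $\Psi_k$ and $\Psi_{k+1}$, between which $\nu$ stays in one interval of Step 2.

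Since $\psi$ rises by at most one per round and $n_*$ is nondecreasing,
$$\Psi(t)\le2\Psi_k,\qquad \Psi(t')=\psi(t'),\qquad t'\ge Lt/2.$$
Also $n_*(t)\ge L^3$ by Step 1.

Choose a round $s\in[t'/2,t']$ in which both chosen actions have counts at least $t'/(4K)$. At most $t'/4$ rounds lack this property. By (6) and (R1), both anchors satisfy $m_\ell(s)\le C\sqrt{L/n_*(s)}$.

Combine this with $W_\ell=(\nu+M_\ell)m_\ell$, with (2), and with $\nu\le n_*$. We obtain
$$M(s)\le C\sqrt{Ln_*(s)}=o(n_*(s)).$$
So $\nu(s),n_+(s),n_-(s)$ are all within a factor two of $n_*(s)$. By (2) and (5), $|\xi|\le C\sqrt{L/n_*(s)}\le a/2$.

Define $h_\pm=\pm\xi+n_*(s)^{-1/2}$. Throughout $[t,s]$, (2) and (5) give
$$m_\pm\ge\pm\xi-\sqrt{\delta L/n_\pm}-CL/n_\pm\ge h_\pm-\sqrt{4\delta L/n_\pm}.$$
Thus $U_\pm\ge h_\pm$ for $\beta=4\delta$. Every non-timid round satisfies the hypothesis of Lemma 1 with $z=C\sqrt L$.

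By (3), (4) and (R3), the number of timid rounds in $[t,s)$ is at most $CT^{4\delta}(M(s)+L)=o(\Psi_k)$. The initial term in Lemma 1 is $O(\sqrt L\,\Psi_k)$, by (6) and because $|h_\pm|t\le C\sqrt L\,\psi(t)$.

Apply Lemma 1 to both players on $[t,s)$ and add. The terms in $\xi$ cancel, and (1) gives
$$0\ge\frac{2s}{\sqrt{n_*(s)}}-C\sqrt L\,\Psi_k\ge(L-C\sqrt L)\Psi_k>0,$$
a contradiction.

**Step 5: Conclusion.**

By (2), (6) and Step 4, $M(T)\le C\sqrt L\,T^{1/2+\varepsilon}$. Also $n_*(T/2)\ge cT^{1-2\varepsilon}$ and $\nu\ge n_*-M$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the lemma. ∎

## Appendix D: Proof of Lemma 3

Set $\varepsilon=\gamma=a/100$. Let $\mathcal G$ be the intersection of $\mathcal R$ with the event of Lemma 2. For a rival $\alpha$ of player $\ell$, define
$$\rho_\alpha=\sqrt{1/n_\alpha+1/n_\ell},\qquad\pi_\alpha=\bar\Phi\Big(\frac{m_\ell-m_\alpha}{\rho_\alpha}\Big),\qquad q_\alpha=\bar\Phi\Big(\frac{-W_\alpha}{\sqrt{n_\alpha}}\Big).$$
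Here $\pi_\alpha$ and $q_\alpha$ are the conditional probabilities of $\theta_\alpha>\theta_\ell$ and $\theta_\alpha>0$. Over the rivals of $\ell$, we have $\max\pi_\alpha\le u_\ell\le\sum\pi_\alpha$.

We use the following terms.

- A rival is *light* if $n_\alpha\le L^2$, and *heavy* otherwise.
- A rival is *awake* if $\pi_\alpha>T^{-\gamma}$, and *quiet* if $\pi_\alpha\le T^{-1/4}$.
- A round is *calm* if both anchors have $n_\ell\ge T^{0.98}$ and $|m_\ell|\le T^{-0.47}$.

On $\mathcal G$, we have $|W_\ell|\le2T^{1/2+\varepsilon}$. So every round up to $T$ with $\nu\ge T^{1-\varepsilon}/2$ is calm.

**Step 1: Probabilities in a calm round.**

Put $h=T^{-0.4}$. Then $P(|\theta_\ell|>h)\le\exp(-T^{0.1})$. For a light rival, Fact 1 gives $q_\alpha\ge e^{-L^2}$ and $P(\theta_\alpha>\pm h)=(1+O(T^{-1/3}))q_\alpha$. Hence
$$\pi_\alpha=(1+O(T^{-1/3}))q_\alpha. \tag{7}$$

A light rival is played whenever some light sample exceeds $h$, both anchor samples are at most $h$, and no heavy sample exceeds its anchor's. If no heavy rival is awake, independence gives
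$$P(\text{a light rival is played}\mid\text{past})\ge(1-CT^{-\gamma})\Big(1-\prod_{\text{light }\alpha}(1-q_\alpha)\Big). \tag{8}$$
Light rivals are played at most $KL^2$ times in total.

**Step 2: A starting time.**

Let $\sigma$ be the first calm round in which $\nu\ge T^{1-\varepsilon}/2$, all rivals are quiet, and every light rival has $q_\alpha\le T^{-1+2\varepsilon}$. We show that $\sigma\le T/2$ on $\mathcal G$.

Consider the rounds before $T/2$ with $\nu\ge T^{1-\varepsilon}/2$. By (R3), the sum of $(1-u_+)(1-u_-)$ over them is at least $T^{1-\varepsilon}/7$.

If $\max u_\ell>T^{-1/4}$, the summand is at most $T^{1/4}$ times the probability of a mixed round. Such rounds contribute $O(T^{3/4+\varepsilon})$. So all rivals are quiet in at least $T^{1-\varepsilon}/8$ rounds. By (8) and (R3), only $O(L^2T^{1-2\varepsilon})$ of these violate the condition on $q_\alpha$. This proves the claim.

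Let $\tau$ be the first round from $\sigma$ onward that is not calm, has two awake rivals, or has an awake heavy rival. Cap $\tau$ at $T+1$. By (7), (8) and (R3), on $\mathcal G$,
$$\sum_{\sigma\le t<\tau}\ \sum_{\text{light }\alpha}\pi_\alpha(t)\le CL^2. \tag{9}$$

**Step 3: On $\mathcal G$, no heavy rival is awake at $\tau\le T$.**

Suppose rival $\alpha$ of player $\ell$ is heavy and awake at $\tau$. Let $s\in[\sigma,\tau)$ be its last quiet round.

On $(s,\tau)$ we have $u_\ell>T^{-1/4}$. By (9), $u_\ell>1/2$ in only $O(L^2)$ of these rounds. So (3), (R3) and the bound on $M$ give $\tau-s\le T^{0.8}$. Then (R2) and calmness imply
$$m_\ell(\tau)\ge h':=m_\ell(s)-T^{-0.55}.$$

Suppose $\alpha$ is played $k$ times in $[s,\tau)$, of which $k'$ are against rivals. If no opposing rival is awake, a play of $\alpha$ meets a rival with probability at most $KT^{-\gamma}$. If one is awake, then $\alpha$ is not. By (9), rounds of this second kind contribute total conditional probability $O(T^{-\gamma}L^2)$.

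Therefore $k'\le CT^{-\gamma}k+CL$ by (R3), and (R2) gives
$$W_\alpha(\tau)-W_\alpha(s)\le CL-ak/2.$$

Put $n=n_\alpha(s)$ and $b=\frac12\sqrt L\,\rho_\alpha(s)$. Quietness, Fact 1 and $\rho_\alpha\ge T^{-1/2}$ give $h'-m_\alpha(s)\ge b$. Since $|h'|\le a/4$,
$$m_\ell(\tau)-m_\alpha(\tau)\ge\frac{nb+ak/4-CL}{n+k}\ge\tfrac12\min(b,a/4).$$
The last inequality holds because $nb\ge\frac12\sqrt{nL}$ and $n+k>L^2$.

Finally, $\rho_\alpha(\tau)\le\min(\rho_\alpha(s),2/L)$. So $\pi_\alpha(\tau)\le\bar\Phi(\sqrt L/4)\le T^{-1/32}$, and $\alpha$ is not awake.

Thus, on $\mathcal G$, the event $\tau\le T$ requires two light rivals to be awake together.

**Step 4: Comparison with independent chains.**

Condition on the history at $\sigma$. Let $\omega$ list the pairs $(n_\alpha,W_\alpha)$ of the rivals that are light at $\sigma$. Freeze a coordinate when it becomes heavy. A *move* is a change of $\omega$, and there are at most $KL^2$ moves.

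Put $\lambda=L^{-3}$. Define a comparison law $Q$, started from the same state, under which the coordinates are independent Markov chains. In each round, a light coordinate is played with probability $(1-\lambda)q_\alpha$. It then wins with probability $(1-\lambda)p_\alpha+\lambda/2$, where $p_\alpha$ is its winning probability against the opposing anchor.

Call a move *plain* if one coordinate changes and all other light coordinates have $q\le T^{-\gamma/2}$. In every round of $[\sigma,\tau)$, the following hold.

1. The true probability of a move is at least $1-\lambda$ times its $Q$-probability, by (8).
2. Each plain transition has true probability at most $1+C\lambda$ times its $Q$-probability. This follows from (7), because the opponent chooses a rival with probability $O(T^{-\gamma/2})$.
3. Each other transition has true probability at most $L^C$ times its $Q$-probability. Indeed, if the set $J$ of coordinates changes, the two probabilities are at most $\prod_J2q_\alpha$ and at least $\lambda^K\prod_J(\lambda q_\alpha/4)$, respectively.
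4. Given a move, it is non-plain with probability $O(T^{-\gamma/2})$. Indeed, at most one rival is awake. So a non-plain move has probability $O(T^{-\gamma/2}\max q_\alpha)$, while a move has probability at least $\frac12\max q_\alpha$.

By item 4, the probability of at least $\lceil6/\gamma\rceil$ non-plain moves before $\tau$ is at most $T^{-2}$.

Now sum items 1–3 over the waiting time for the next move. The probability that this move occurs before $\tau$ and is a specified transition is at most its probability in the jump chain of $Q$, multiplied by $1+C\lambda$ if it is plain and by $L^C$ otherwise.

Multiply along a path, noting that $(1+C\lambda)^{KL^2}\le2$. Summing over paths stopped on first entering any set $S$ of states gives
$$P(\omega\text{ enters }S\text{ by time }\tau)\le L^C\,Q(\omega\text{ ever enters }S)+T^{-2}. \tag{10}$$

**Step 5: The independent chains.**

Let $H_\alpha$ be the set of times at which coordinate $\alpha$ is light and has $q_\alpha\ge T^{-\gamma}/2$.

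Its initial state $(n_0,W_0)$ satisfies $-W_0\ge\sqrt{n_0L}$, and hence $n_0\ge L$. At a time in $H_\alpha$, after $k$ plays, Fact 1 gives $-W_\alpha\le\sqrt{3\gamma(n_0+k)L}$. Consequently
$$W_\alpha-W_0+ak/4\ge(1-\sqrt{3\gamma})L-3\gamma L/a\ge L/2.$$
Under $Q$, the increments of the left side have mean at most $-a/2$. Fact 2 gives
$$Q(H_\alpha\ne\emptyset)\le T^{-2a},\qquad E_Q|H_\alpha|\le4L^2T^{\gamma-2a}.$$
The second bound counts at most $L^2$ states, each with mean holding time at most $4T^\gamma$.

The first holding time is geometric, with parameter at most $T^{-1+2\varepsilon}$. It is independent of the later trajectory, and it precedes $H_\alpha$. Hence $Q(t\in H_\alpha)\le T^{-1+2\varepsilon}E_Q|H_\alpha|$ for every $t$. For two distinct coordinates, independence yields
$$Q(H_\alpha\cap H_{\alpha'}\ne\emptyset)\le16L^4\,T^{-1+2\varepsilon+2\gamma-4a}.$$

**Step 6: Conclusion.**

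Step 3, (7) and (10) give $P(\mathcal G,\tau\le T)=O(T^{-1-3a}+T^{-2})$.

On $\mathcal G\cap\{\tau>T\}$, (9) allows at most $CL^2/\delta$ rounds in $(T/2,T]$ with $\max u_\ell>\delta$. There are none unless some light rival wakes. By (10), that has probability at most $L^CT^{-2a}$.

So the expected number of such rounds in $(T/2,T]$ is $O(T^{-c})$. Sum over dyadic $T$. ∎

## Appendix E: Proof of Theorem 2

Almost sure convergence follows from Lemma 3.

Fix a small $\eta>0$. All rounds in $(T/2,T]$ are calm with probability $1-O(T^{-1.1})$. Summing over dyadic blocks gives
$$\sum_tP(|\theta_\ell(t)|>\eta)<\infty. \tag{11}$$

**Step 1: Meetings of rivals.**

Up to time $T$, let $N$ count all plays of rivals, and let $D$ count the rounds in which both players choose rivals. Lemma 3 gives, for each $\delta>0$,
$$E[D]=E\sum_tu_+(t)u_-(t)\le\delta E[N]+O(1). \tag{12}$$

Fix a rival $\alpha$ with gap $\Delta$. Consider the i.i.d. sequence of its scores against the opposing anchor. Let $G$ be the last $k$ for which the average of the first $k$ differs from $-\Delta$ by more than $\eta$. Then $E[G]<\infty$, and at all times up to $T$,
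$$n_\alpha\ge G+2(D+1)/\eta\quad\Longrightarrow\quad|m_\alpha+\Delta|\le2\eta. \tag{13}$$

**Step 2: Upper bound.**

If $m_\alpha\le-\Delta+2\eta$ and $n_\alpha\ge2L/(\Delta-3\eta)^2$, then $\theta_\alpha\ge-\eta$ has conditional probability at most $1/T$. A play of $\alpha$ with $\theta_\alpha<-\eta$ requires $\theta_\ell<-\eta$. By (11) and (13),
$$E[N_\alpha(T)]\le\frac{2L}{(\Delta-3\eta)^2}+\frac{2E[D]}\eta+O(1).$$
Sum over rivals and use (12) with small $\delta$. This gives $E[N]=O(L)$, and then $E[D]=o(L)$. Letting $\eta\to0$ proves the upper limit.

**Step 3: Lower bound.**

Suppose $N_\alpha(T)\le2(1-\eta)L/(\Delta+3\eta)^2$. The threshold in (13) is $o(L)$ in probability. Below that threshold, $(\eta-m_\alpha)\sqrt{n_\alpha}=o(\sqrt L)$. Above it, (13) applies. So, outside an event of vanishing probability, $\theta_\alpha>\eta$ has conditional probability at least $T^{-1+\eta/2}$ in every round.

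With probability tending to one, every round in $(T/2,T)$ is calm and has $\max u_\ell\le1/(4K)$. In such a round, the player's other samples are all below $\eta$ with probability at least $1/2$.

By (R3), $\alpha$ is then played $\Omega(T^{\eta/2})$ times, a contradiction. The supposed event therefore has vanishing probability. Letting $\eta\to0$ proves the lower limit.

**Step 4: The duality gap.**

When $\max u_\ell\le a/2$, the anchors are best replies. The gap then equals $\sum_\alpha\Delta_\alpha P(\alpha\text{ is played}\mid\text{past})$. By Lemma 3,
$$R(T)=\sum_\alpha\Delta_\alpha E[N_\alpha(T)]+O(1).\qquad∎$$

## Appendix F: Proof of Theorem 3

By symmetry, assume that the row equilibrium strategy has $x_1^*,x_2^*\ge2b>0$. Let $v$ be the value of the game. The function $v-\min_j(x^\top A)_j$ is piecewise linear and nonnegative on the simplex, and vanishes only at $x^*$. Hence the gap in round $t$ is at least $c\|x_t-x^*\|_\infty$.

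We may assume $R(T)\le\sqrt T$. By Markov's inequality and Fact 2, with probability $1-o(1)$, at least $T/4$ rounds in $(T/2,T)$ satisfy $n_1,n_2\ge bT/2$ and $x_t(1)\ge b$.

In such a round, row 1 is played and loses with probability at least $c$. The same holds for a win. Let $x'$ and $x''$ be the resulting next strategies.

If $x'(1)<b$ or $x'(2)<b$, then $\|x'-x^*\|_\infty\ge b$. Otherwise, consider the state after the loss. It has $|m_1-m_2|\le C/\sqrt T$. With probability at least $b/2$, all other row samples lie below $h=m_1+C/\sqrt T$.

Replacing the loss by a win raises $m_1$ by at least $1/T$. Therefore
$$x''(1)-x'(1)\ge\frac b2\,P\big(h\le\theta_1\le h+T^{-1/2},\ \theta_1<\theta_2<\theta_1+1/T\big)\ge\frac c{\sqrt T}.$$
In either case, the next round has conditional expected gap at least $c/\sqrt T$. Sum over these rounds. ∎

## Appendix G: Proof of Theorem 4

Center the scores at the level $w$ of Assumption 2. Choose $d$ so that every entry compared with $w$ there differs from it by at least $10d$. Then $10d<\min(w,1-w)$. Call actions 1 and 2 of each player *core* actions, and the others *outer* actions.

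**Step 1: An initial history.**

Every finite sequence of cells and outcomes has positive probability. For a large integer $g$, choose the following history.

- Each outer action is played $\lceil\sqrt g\rceil$ times against a core action and always loses.
- Cells $(1,1),(1,2),(2,1),(2,2)$ are each played $g$ times. Their average row scores are $0,8d,-8d,0$, up to $1/g$.

At the resulting time $t_0$, each player's action 2 has mean $-4d+o(1)$. Both totals are $O(\sqrt{t_0})$.

Call round $t$ *steady* if every core action has $n_\alpha\ge d^{11}t$ and $m_\alpha\ge-6d$, and every outer action has $m_\alpha\le-9d$. Given the initial history, with probability $1-o(1)$ as $g\to\infty$, the following hold for all $t\ge t_0$.

- **(a)** Each sample is within $\sqrt{6\log t/n_\alpha}$ of its mean.
- **(b)** For each cell and each subinterval of $[t_0,t]$, the sum of centered outcomes is at most $t^{0.6}$ in absolute value.
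- **(c)** If all rounds in $[t_0,t)$ are steady, then every outer mean at time $t$ is at most $-9d$.

Union bounds give (a) and (b). For (c), in a steady round the opponent chooses an outer action with probability $o(1)$. So $W_\alpha+9dn_\alpha$ has drift at most $-d/2$ per play of an outer action $\alpha$. It starts below $-d\sqrt g$, and Fact 2 applies.

We work on this event. By (a), an outer action with $n_\alpha\ge C\log t$ is not chosen in a steady round. So, while the rounds are steady, outer actions are played $O(\log t)$ times in $[t_0,t]$.

**Step 2: One phase.**

Suppose that at time $t_k$:

- both totals are at most $t_k^{0.7}$ in absolute value;
- each player has a core action, its *reserve*, whose mean is within $d/2$ of $-4d$;
- every core count is at least $d^9t_k$, and all earlier rounds from $t_0$ were steady.

Call each player's other core action its *leader*. When the leaders meet, one has expected score at most $-10d$. Call its owner *active* and the other player *passive*. By Assumption 2, the active reserve has expected score at least $10d$ against the passive leader.

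Let $f$ be the active reserve's mean at $t_k$, and put $\eta=t_k^{-1/4}$. Let $s$ be the next round in which this reserve is played. Let $t_{k+1}$ be the first time after $s$ at which the active total is nonnegative.

We show by induction on rounds, up to $\min(t_{k+1},t_k/d^2)$, that the rounds are steady and the passive reserve is not played.

While this holds, all core samples are within $\eta$ of their means. By (b), over any subinterval, $j$ plays of the active leader score at most $-10dj+Ct_k^{0.6}$. Likewise, $j$ plays of the active reserve score at least $10dj-Ct_k^{0.6}$. It follows that:

1. The active reserve's mean stays at least $f-\eta$.
2. The active leader is played only when its mean is at least $f-3\eta$. So its mean stays at least $f-4\eta$.
3. At time $s$, the active leader's mean is at most $f+2\eta$. Afterwards it stays at most $f+3\eta$.

Before $s$, the active total is at most $Ct_k^{0.7}$. At $s$, all active means are at most $-3d$, so the total is at most $-3ds$. It remains negative until $t_{k+1}$.

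By (1), the passive total is therefore at least $-Ct_k^{0.7}$ throughout. The passive reserve and outer actions have negative means, so the passive leader's mean is at least $-\eta$. Its sample thus exceeds the reserve's. Together with items 1–2 and (c), this closes the induction.

**Step 3: Length of a phase.**

The active leader's mean stays above $-5d$, so it is played at most $t_k/d$ times. If the phase lasted until $t_k/d^2$, the active reserve would be played at least $t_k/(2d^2)$ times. The active total would then be positive. Hence $t_{k+1}\le t_k/d^2$.

The total changes by at most one per round, so $s-t_k\ge dt_k$. To recover the deficit at $s$, the active reserve must be played at least $dt_k$ times.

**Step 4: Iteration.**

At $t_{k+1}$, both totals are $O(1)$. The active player's two core actions exchange roles, and the new reserve has mean within $4t_k^{-1/4}$ of $f$. The other player becomes active.

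Each core action is the active reserve once in every four phases. Its count at $t_k$ is therefore at least $d\,t_{\max(k-4,0)}\ge d^9t_k$. Since $t_{k+1}\ge(1+d)t_k$, the errors $4t_k^{-1/4}$ sum to less than $d/4$ for large $g$. So the hypotheses of Step 2 hold for every $k$.

All core means stay above $-5d$, and outer plays have density zero. Applying this to both players proves statement 1. At the times $s$, the active player's average score is at most $-2d$, and the active role alternates. This proves statement 2.

On $[t_k,(1+d)t_k)$, both players use their leaders in all but $O(\log t_k)$ rounds. Each core action is a leader infinitely often. This proves statement 3.

Finally, in the first $ct_k$ rounds of each phase, both leaders have means at least $-d$. The strategies $x_t,y_t$ are then within $o(1)$ of a pure core pair, whose duality gap is at least $20d$. These rounds have positive lower density, on an event of positive probability. Hence $R(T)=\Omega(T)$. ∎
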